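\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Lossy Compression with Privacy Constraints: Polar Codes That Are Optimal for Every Frozen Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes are known to attain Yamamoto's rate-distortion-equivocation region on average over the frozen symbols, and hence by time sharing between two frozen vectors that are not identified. We show that the same codes, with the same index sets, randomized encoder and decoder, attain the target distortion and equivocation for \emph{every} frozen vector, including the all-zero vector. No symmetry is assumed. The result needs a reconstruction alphabet of prime size, a polarization threshold $2^{-n^{\beta}}$ with $1/3<\beta<1/2$, and a regularity condition that holds for a dense set of target distributions. For binary reconstructions this condition is $0<H(\hat X|X,Y)<1$. For any $\gamma<(3\beta-1)/2$ and large blocklength $n$, the loss in distortion and equivocation is at most $2^{-n^{\gamma}}$. The proof treats successive cancellation as a small-memory computation that is fooled by bounded independence plus noise. A simpler companion result uses other index sets of the same asymptotic rate, and covers all target distributions and all $0<\gamma<\beta<1/2$.
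\end{abstract}

\section{Introduction}

Data released for one purpose often disclose something else. A meter reading published for billing, for example, also shows when a household is at home. The owner of the data must therefore weigh the accuracy of a release against its length and against what it reveals about correlated private attributes.

Yamamoto \cite{Yam83} determined the optimal tradeoff for memoryless sources by random coding; see \cite{SRP13} for its use in databases. Mokhtarinezhad, Kliewer and Simeone \cite{MKS15} attained this tradeoff with polar codes over prime alphabets. Their guarantee is an average over a uniformly random frozen vector. They remove the average by time sharing between two frozen vectors, whose existence follows from convexity. The argument does not say which vectors to use.

This difficulty is common to polar codes for asymmetric models. For symmetric channels and sources the frozen values are immaterial \cite{Ari09,KU10}. Without symmetry, Honda and Yamamoto \cite{HY13} average over them, as does the recent work \cite{HAP26}. En Gad et al.\ \cite{EG14} find a good vector by repeated random trials. The closest earlier work is that of Chou, Bloch and Kliewer \cite{CBK18}, who reuse one random frozen vector over many blocks, so that the rate of shared randomness vanishes. Results on finite-length scaling, such as \cite{Wang21}, concern the gap in rate, which we do not study. For channel coding, Mondelli, Hassani and Urbanke \cite{MHU14} asked whether the frozen bits can be set to zero in the absence of symmetry.

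We study the source coding counterpart of that question. Proposition~\ref{prop:main} shows that the unmodified scheme of \cite{MKS15} works for every frozen vector, and even when the frozen symbols are arbitrary functions of earlier symbols. Time sharing, shared randomness and search are then unnecessary. We assume a prime alphabet, a threshold parameter $1/3<\beta<1/2$, and a regular target distribution (Definition~\ref{def:reg}). Regular distributions suffice to approach every point of the region. The encoder keeps its private randomness. Our error term is $2^{-n^\gamma}$ for $\gamma<(3\beta-1)/2$, whereas the averaged bound of \cite{MKS15} allows any $\gamma<\beta$. Proposition~\ref{prop:trim} recovers that exponent for every frozen vector, every target distribution and every $\beta<1/2$, but it changes the index sets. It is much simpler, and is an adaptation of the reuse idea of \cite{CBK18}.

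The proof of Proposition~\ref{prop:main} has three parts. First, we analyze an auxiliary process that imposes a frozen value only when a safety test is passed. Its output is almost independent on every small set of coordinates. Second, we use the principle of Haramaty, Lee and Viola \cite{HLV18}, in the form due to Forbes and Kelley \cite{FK18}, that bounded independence plus noise fools read-once computations with little memory. Third, we split the required noise off the target distribution itself, and bound the cost of doing so by analytic continuation. Together these show that the test almost never fails.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $A^i=(A_1,\dots,A_i)$ and $A_{\cA}=(A_j)_{j\in\cA}$. Throughout, $q$ is a prime, symbols are added in $\Fq$, and entropies are in base $q$. The total variation distance $\|\cdot\|$ is half the $\ell_1$ distance. The uniform pmf on $\Fq$ is $\omega$, and the \emph{bias} of a pmf $\sigma$ on $\Fq$ is $\bias(\sigma)=\|\sigma-\omega\|$.

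\section{System Model and Preliminary Results}

The encoder observes i.i.d.\ pairs $S_j=(X_j,Y_j)$, $j\in[n]$, with pmf $Q$ on a finite alphabet. We discard letters of probability zero. The decoder must reproduce $X^n$ by a word $\hat X^n\in\Fq^n$, under a distortion measure $d$ with values in $[0,d_{\max}]$, and should learn little about $Y^n$.

\begin{defn}[Code]
A code of rate $R_n$ consists of an encoder, possibly randomized, that maps $S^n$ to a message $M$ with at most $q^{nR_n}$ values, and a decoder that maps $M$ to $\hat X^n$. Its distortion and equivocation are
\[
D_n=\frac1n\sum_{j=1}^n\E\, d(X_j,\hat X_j),\qquad
\Delta_n=\frac1nH(Y^n|M).
\]
\end{defn}

\begin{defn}[Rate-distortion-equivocation region]
The region $\mathcal R^*$ is the set of triples $(R,D,\Delta)$ such that, for every $\epsilon>0$, there are arbitrarily long codes with $R_n\le R+\epsilon$, $D_n\le D+\epsilon$ and $\Delta_n\ge\Delta-\epsilon$.
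\end{defn}

\subsection{Preliminaries}

A \emph{target distribution} is a pmf $P(s,\hat x)=Q(s)\pi_s(\hat x)$. We write $p$ for its marginal on $\hat X$ and $W(s|\hat x)$ for its test channel, and we set
\[
R^*=I(S;\hat X),\quad D^*=\E\, d(X,\hat X),\quad \Delta^*=H(Y|\hat X).
\]

\begin{lem}[\cite{Yam83}]
The region $\mathcal R^*$ consists of the triples with $R\ge R^*$, $D\ge D^*$ and $\Delta\le\Delta^*$ for some target distribution.
\end{lem}

The converse rests on $nR_n\ge\sum_jI(S_j;\hat X_j)$ and $H(Y^n|M)\le\sum_jH(Y_j|\hat X_j)$, so it covers randomized encoders.

\begin{defn}[Regularity]\label{def:reg}
A target distribution is \emph{regular} if (i) $\pi_{s_0}$ has full support for at least one letter $s_0$, and (ii) $\pi_s\ne\omega$ for at least one letter $s$.
\end{defn}

\begin{rem}\label{rem:dense}
For $q=2$, regularity is equivalent to $0<H(\hat X|S)<1$. For every $q$, regular target distributions are dense among all target distributions, and $(R^*,D^*,\Delta^*)$ is continuous. They therefore approach every point of $\mathcal R^*$.
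\end{rem}

\section{Optimality of Polar Codes with Fixed Frozen Symbols}

We fix a target distribution. We first recall the scheme, then introduce the auxiliary process, and finally prove the two propositions.

\subsection{The polar coding scheme}

Let $n=2^\nu$ and $G_n=\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)^{\otimes\nu}$. We also write $P$ for the law under which the pairs $(S_j,\hat X_j)$ are i.i.d.\ with the target distribution and $U^n=\hat X^nG_n$. For $A$ with values in $\Fq$, let
\[
Z(A|C)=\frac1{q-1}\sum_{a\ne a'}\sum_c\sqrt{P(a,c)P(a',c)}.
\]
For $0<\beta<1/2$, the index sets of \cite{MKS15} are
\begin{equation}\label{eq:sets}
\begin{aligned}
\cF&=\{i: Z(U_i|U^{i-1},S^n)\ge1-2^{-n^\beta}\},\\
\cD&=\{i: Z(U_i|U^{i-1})\le2^{-n^\beta}\},
\end{aligned}
\end{equation}
and $\cI=[n]\setminus(\cF\cup\cD)$. The sets $\cF$ and $\cD$ are disjoint, since conditioning does not increase $Z$. We use the polarization theorem in the form
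\begin{equation}\label{eq:rate}
|\cF|/n\to H(\hat X|S),\qquad |\cD|/n\to1-H(\hat X),
\end{equation}
so that $|\cI|/n\to R^*$; see \cite[Theorem 1]{HY13} and, for prime alphabets, \cite{Sas12,MKS15}.

A \emph{frozen rule} is a family of maps $z_i:\Fq^{i-1}\to\Fq$, $i\in\cF$. A frozen vector is a rule made of constant maps. For $i=1,\dots,n$, the encoder chooses
\begin{equation}\label{eq:enc}
\begin{cases}
u_i\sim P(\cdot|u^{i-1},s^n),& i\in\cI,\\
u_i\sim P(\cdot|u^{i-1}),& i\in\cD,\\
u_i=z_i(u^{i-1}),& i\in\cF,
\end{cases}
\end{equation}
and it sends $M=u_{\cI}$. The decoder computes
\begin{equation}\label{eq:dec}
\hat u_i=\begin{cases}
u_i,& i\in\cI,\\
f_i(\hat u^{i-1})=\arg\max_uP(u|\hat u^{i-1}),& i\in\cD,\\
z_i(\hat u^{i-1}),& i\in\cF,
\end{cases}
\end{equation}
and outputs $\hat u^nG_n^{-1}$. Ties, and conditioning on events of probability zero, are resolved in any fixed way. For a frozen vector, both ends use $O(n\log n)$ arithmetic operations.

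\begin{rem}
The averaged analysis uses the fact that $U_{\cF}$ is close to uniform in total variation. This has no pointwise analogue. Let $q=2$, and let $\hat X$ be independent of $S$ with $0<p(1)<1/2$. Then $P(U_{\cF}=0)\ge p(0)^n$, which exceeds $2^{-|\cF|}=2^{-nH(\hat X)+o(n)}$ by an exponential factor.
\end{rem}

\subsection{A guarded process}\label{sec:guard}

A \emph{node} of the polarization tree is a pair $v=(N,a)$, where $N\le n$ is a power of two and $a\in[N]$. Put $m=n/N$. The \emph{blocks} of $v$ are $\cB_j=\{j,j+m,\dots,j+(N-1)m\}$ for $j\in[m]$. Let $(V_{j,1},\dots,V_{j,N})=\hat X_{\cB_j}G_N$. Since $G_n=G_N\otimes G_m$,
\begin{equation}\label{eq:rows}
(U_{(a-1)m+1},\dots,U_{am})=(V_{1,a},\dots,V_{m,a})G_m.
\end{equation}
Thus $U^{(a-1)m}$ is in bijection with $(V_j^{a-1})_{j\in[m]}$.

The root is $(1,1)$, and the leaf $(n,i)$ corresponds to $U_i$. The children of $v$ are $v^-=(2N,2a-1)$ and $v^+=(2N,2a)$. Each block of a child joins two blocks of $v$. The symbol at $v^-$ is the sum of their two symbols, and the symbol at $v^+$ is the second one. Suppose that the coordinates are independent and that the two symbols have posteriors $\sigma_1,\sigma_2$, given the earlier symbols of their blocks. Then the posteriors at the children are
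\begin{equation}\label{eq:rec}
\begin{aligned}
\sigma^-(y)&=\textstyle\sum_x\sigma_1(y-x)\sigma_2(x),\\
\sigma^+(x)&\propto\sigma_1(y-x)\sigma_2(x),
\end{aligned}
\end{equation}
where in the second line $y$ is the value taken by the sum. This holds with or without conditioning on the source.

For a node $v=(N,a)$, define
\begin{align*}
\rho_{v,j}&=P(V_{j,a}=\cdot\,|V_j^{a-1},S_{\cB_j}),\\
\psi_{v,j}&=\E_P\bigl[\bias(\rho_{v,j})\,\big|\,V_j^{a-1}\bigr],\\
\Theta(v)&=\max_{\xi\ne0}\E_P|\hat\rho_{v,j}(\xi)|,
\end{align*}
where $\hat\rho(\xi)=\sum_x\rho(x)e^{2\pi\sqrt{-1}\xi x/q}$. Fourier parameters of this kind are used in \cite{MT14,Wang21}. At the leaf $i$ we write $\rho_i$ and $\psi_i$. By convexity,
\begin{equation}\label{eq:convex}
\bias\bigl(P(V_{j,a}=\cdot\,|V_j^{a-1})\bigr)\le\psi_{v,j}.
\end{equation}

\begin{lem}\label{lem:theta}
We have $\Theta(v^-)=\Theta(v)^2$, $\Theta(v^+)\ge\Theta(v)$, $\E_P\psi_{v,j}\le q\Theta(v)$, and
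\[
\Theta(v)\le2\sqrt{1-Z(V_{j,a}|V_j^{a-1},S_{\cB_j})}.
\]
\end{lem}
\begin{IEEEproof}
Convolution multiplies Fourier coefficients and the two blocks are independent, which gives the first claim. The posterior at $v^+$ concerns a symbol of $v$ with more conditioning, so the second claim is Jensen's inequality. The third follows from $\bias(\rho)\le\sum_{\xi\ne0}|\hat\rho(\xi)|$. Finally, $|\hat\rho(\xi)|\le2\bias(\rho)$ for $\xi\neq0$, and Cauchy--Schwarz gives $\bias(\rho)^2\le1-\frac1q(\sum_x\sqrt{\rho(x)})^2$. The right side has mean $\frac{q-1}q(1-Z)$.
\end{IEEEproof}

Once most biases at a node are small, a worst-case recursion controls its descendants, in the spirit of \cite{AT09}. Put
\[
B(\sigma)=q\Bigl(1-\frac{\min\sigma}{\max\sigma}\Bigr).
\]

\begin{lem}\label{lem:robust}
Let the path from $v$ to a leaf have $r$ minus edges, and put $w=2^r$. Attach pmfs to the blocks of $v$, of which at most $w/2$ have bias above $\lambda\le1$. If $\sigma$ results from combining them by \eqref{eq:rec} along the path, then
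\[
\bias(\sigma)\le B(\sigma)\le\bigl(2q^2n\sqrt\lambda\bigr)^w.
\]
\end{lem}
\begin{IEEEproof}
Since $\max\sigma\ge1/q$, every pmf satisfies
\begin{align*}
\bias(\sigma)&\le1-q\min\sigma\le B(\sigma)/q,\\
B(\sigma)&\le q^2(\max\sigma-\min\sigma)\le2q^2\bias(\sigma).
\end{align*}
Let $c_l=1-q\min\sigma_l$. Then $\sigma_l$ is a mixture that gives weight $1-c_l$ to $\omega$, so $\sigma^-$ is a mixture that gives weight $1-c_1c_2$ to $\omega$. Hence
\[
B(\sigma^-)\le q^2c_1c_2\le B(\sigma_1)B(\sigma_2).
\]
The ratio of minimum to maximum for $\sigma^+$ is at least the product of these ratios for $\sigma_1$ and $\sigma_2$. Hence $B(\sigma^+)\le B(\sigma_1)+B(\sigma_2)$, whatever the value of the sum. Expanding along the path bounds $B(\sigma)$ by a sum of at most $n^w$ products, each of the values of $B$ on $w$ distinct blocks. Each product is at most $(2q^2)^w\lambda^{w/2}$.
\end{IEEEproof}

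The rest of this subsection applies to any disjoint sets $\cF,\cD$ and any frozen rule. Choose $\lambda\in(0,1)$, an integer $t\ge1$, and for each $i\in\cF$ an ancestor $v_i$ of the leaf $i$, called its \emph{anchor}. Let $w_i$ be the number $w$ of Lemma~\ref{lem:robust} for the path from $v_i$ to $i$. A set $\cA\subseteq[n]$ is \emph{admissible} if, for every $i\in\cF$, it meets at most $w_i/2-t+1$ blocks of $v_i$. We require that the empty set be admissible and that
\[
\epsilon_0=\max_{i\in\cF}\bigl(2q^2n\sqrt\lambda\bigr)^{w_i}<1,
\]
with $\epsilon_0=0$ if $\cF$ is empty.

The \emph{guard} $\cG_i$ is the event that fewer than $t$ blocks $j$ have $\psi_{v_i,j}>\lambda$. It is determined by $U^{i-1}$. The \emph{guarded law} $\mu$ of $U^n$ is generated successively. If $i\in\cF$ and $\cG_i$ holds, then $u_i=z_i(u^{i-1})$. In all other cases $u_i\sim P(\cdot|u^{i-1})$. By \eqref{eq:convex} and Lemma~\ref{lem:robust}, every imposed value satisfies
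\begin{equation}\label{eq:positive}
P(z_i|u^{i-1})\ge\frac{1-\epsilon_0/q}{q}\ge\frac1{2q}.
\end{equation}
So the process stays in the support of $P$. For $0\le l\le n$, define the hybrid law
\[
\mu_l(u^n)=\mu(u^l)P(u_{l+1},\dots,u_n|u^l).
\]
Under each of these laws we set $\hat X^n=U^nG_n^{-1}$, and we generate $S^n$ from $\hat X^n$ through $W$ when it is needed. The guards belong to the analysis only.

\begin{lem}\label{lem:local}
For every admissible $\cA$ and every $l$, the laws of $\hat X_{\cA}$ under $\mu_l$ and under $P$ are within distance $n\epsilon_0$.
\end{lem}
\begin{IEEEproof}
The laws $\mu_{i-1}$ and $\mu_i$ agree on $U^{i-1}$. Given $u^{i-1}$, they differ only if $i\in\cF$ and $\cG_i$ holds. In that case fix $\hat x_{\cA}$ of positive conditional probability. Under $P(\cdot|\hat x_{\cA})$ the coordinates are still independent, and the posteriors of the blocks that avoid $\cA$ are unchanged. So at most $w_i/2$ blocks have bias above $\lambda$. Apply Lemma~\ref{lem:robust} with and without the conditioning on $\hat x_{\cA}$. Bayes' rule then gives
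\begin{align*}
\frac{P(\hat x_{\cA}|u^{i-1},z_i)}{P(\hat x_{\cA}|u^{i-1})}
&=\frac{P(z_i|u^{i-1},\hat x_{\cA})}{P(z_i|u^{i-1})}\\
&\ge(1-\epsilon_0/q)^2\ge1-\epsilon_0.
\end{align*}
Each step thus moves the law of $\hat X_{\cA}$ by at most $\epsilon_0$, and $\mu_0=P$.
\end{IEEEproof}

The next lemma reduces the coding theorem to estimates under $\mu$. Let $e_i=1-\max_uP(u|U^{i-1})$.

\begin{lem}\label{lem:reduce}
Fix $0<\gamma<1$ and let $\epsilon=2^{-2n^\gamma}$. Suppose that
\begin{enumerate}
\item[(a)] $\mu(\cG_i^c)\le\epsilon$ and $\E_\mu\psi_i\le\epsilon$ for all $i\in\cF$;
\item[(b)] $\E_\mu e_i\le\epsilon$ for all $i\in\cD$;
\item[(c)] the law of each $\hat X_j$ under $\mu$ is within $\epsilon$ of $p$.
\end{enumerate}
If $n$ exceeds a bound that depends only on $\gamma$, $d_{\max}$ and the alphabets, the scheme \eqref{eq:enc}--\eqref{eq:dec} satisfies
\begin{equation}\label{eq:goal}
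D_n\le D^*+2^{-n^\gamma},\qquad\Delta_n\ge\Delta^*-2^{-n^\gamma}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $P^e$ be the law of $(S^n,U^n)$ produced by the encoder, and let $\Gamma_i$ be the kernel of its $i$th step. Put $\Pi_i(s^n,u^i)=\mu(u^i)P(s^n|u^i)$, so that $\Pi_0=Q^n$. A kernel does not increase distances, and therefore
\[
\|P^e-\Pi_n\|\le\sum_{i=1}^n\|\Pi_{i-1}\Gamma_i-\Pi_i\|.
\]
The two laws in the $i$th term agree on $U^{i-1}$, and we compare them given $u^{i-1}$.

For $i\in\cI$ they coincide. For $i\in\cD$ they have the same marginal on $S^n$, and both give probability $1-e_i$ to $U_i=f_i(u^{i-1})$. Their distance is thus at most $2e_i$. For $i\in\cF$, suppose that $\cG_i$ holds. Let $J=P(z_i|u^{i-1},S^n)$, and take means under $P(\cdot|u^{i-1})$. Then $\E|J-1/q|\le\psi_i$, and by \eqref{eq:positive} the distance is
\[
\bigl\|P_{S^n|u^{i-1}}-P_{S^n|u^{i-1},z_i}\bigr\|
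=\frac{\E|J-\E J|}{2\E J}\le2q\psi_i.
\]
If $\cG_i$ fails, we bound the distance by one. Hence
\begin{equation}\label{eq:tv}
\|P^e-\Pi_n\|\le3qn\epsilon.
\end{equation}

Under $\Pi_n$, the source is the output of the memoryless channel $W$ with input $\hat X^n=U^nG_n^{-1}$. By (c), the average distortion between $X^n$ and this word is at most $D^*+d_{\max}\epsilon$. The decoder outputs this word unless $U_i\ne f_i(U^{i-1})$ for some $i\in\cD$, which by (b) has probability at most $n\epsilon$. With \eqref{eq:tv}, this gives $D_n\le D^*+O(n\epsilon)$.

Since the channel is memoryless, (c) also gives
\[
H_{\Pi_n}(Y^n|U^n)\ge n\bigl(\Delta^*-\epsilon\log_q|\mathcal Y|\bigr).
\]
Two pmfs on $L\ge2$ points at $\ell_1$ distance at most $\theta\le1/2$ have entropies within $\theta\log_q(L/\theta)$ \cite[Lemma 2.7]{CK81}. Apply this and \eqref{eq:tv} to $(Y^n,U^n)$ and to $U^n$. As $M$ is a function of $U^n$,
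\[
\Delta_n\ge\tfrac1nH_{P^e}(Y^n|U^n)\ge\Delta^*-O(n\epsilon).
\]
Both error terms are below $2^{-n^\gamma}$ for large $n$.
\end{IEEEproof}

\subsection{Optimality for every frozen vector}

Our main result concerns the unmodified sets \eqref{eq:sets}.

\begin{prop}\label{prop:main}
Let $q$ be prime and let the target distribution be regular. Fix $1/3<\beta<1/2$ and $0<\gamma<(3\beta-1)/2$. There is an $n_0$ such that, for every $n=2^\nu\ge n_0$ and every frozen rule, the scheme \eqref{eq:enc}--\eqref{eq:dec} with the sets \eqref{eq:sets} satisfies
\[
D_n\le D^*+2^{-n^\gamma},\qquad\Delta_n\ge\Delta^*-2^{-n^\gamma}.
\]
Its rate $R_n=|\cI|/n$ tends to $R^*$.
\end{prop}

A guard depends on far more coordinates than Lemma~\ref{lem:local} controls. Three lemmas, proved in the Appendix, bridge this gap.

A \emph{program of width $L$} reads its $n$ inputs once, in a fixed order. It has $L$ states, starts in a fixed state, and updates the state by a rule that may depend on the position. Its output is a number in $[0,1]$ determined by the final state. The first lemma adapts \cite[Lemma 6.3]{FK18} to nonuniform inputs and general noise.

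\begin{lem}\label{lem:fk}
Let $T$ be a channel from $\Fq$ to a finite alphabet such that $T(\cdot|x)\ge\kappa T_0(\cdot)$ for all $x$, where $T_0$ is a pmf and $0<\kappa<1$. Let $O^n$ be its memoryless output for the input $\hat X^n$, where $n\ge2$. Let $k\ge1$, and let $\mu'$ be a law of $\hat X^n$ whose marginals on at most $2k$ coordinates are within $\epsilon_1\le1$ of those under $P$. Then every program $g$ of width $L$ satisfies
\begin{multline*}
|\E_{\mu'}g(O^n)-\E_Pg(O^n)|\\
\le n\sqrt L\,\bigl(e^{-\kappa k/2}+3(2n)^k\sqrt{\epsilon_1}\bigr).
\end{multline*}
\end{lem}

\begin{lem}\label{lem:width}
Compute the posteriors $\rho_{v,j}$ for any target distribution whose nonzero probabilities $\pi_s(x)$ are at least $c_0$. Let $\cJ$ be a set of blocks of $v=(N,a)$, and let $0<\delta<1$. Regard
\[
\prod_{j\in\cJ}\bias(\rho_{v,j})\quad\text{and}\quad
\prod_{j\in\cJ}\bigl(1-\rho_{v,j}(V_{j,a})\bigr)
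\]
as functions of $n$ pairs $(s,\hat x)$ from the support of that distribution. Each is uniformly within $\delta$ of a program with $\log L=O(\nu\log(n/\delta))$. The constant depends only on $q$ and $c_0$.
\end{lem}

The third lemma supplies the noise. Let $\alpha=\min_xP(s_0,x)$, which is positive by regularity. For $-\alpha/2\le\zeta\le1$, let $P^\zeta$ be the target distribution in which $\pi_{s_0}$ is replaced by
\[
\pi^\zeta=(1-\zeta)\pi_{s_0}+\zeta\omega.
\]
All entries of $\pi^\zeta$ are at least $\alpha/2$. Write $\rho^\zeta_{v,j}$ for the posteriors under $P^\zeta$, and $\Psi_v(\zeta)=\E_{P^\zeta}\bias(\rho^\zeta_{v,j})$.

For $\zeta<\zeta'$ we couple $P^\zeta$ and $P^{\zeta'}$ as follows. Draw $(S,X')\sim P^\zeta$. If $S\ne s_0$, let $E=0$. If $S=s_0$, independently of $X'$, let $E$ be uniform with probability $\eta=(\zeta'-\zeta)/(1-\zeta)$ and zero otherwise. Then $\hat X=X'+E$ has $(S,\hat X)\sim P^{\zeta'}$. Do this independently in all coordinates, and let $\phi_j$ be the bias of $\rho^\zeta_{v,j}$ evaluated on $(S^n,X'^n)$. The vectors $E^n$ and $X'^n$ are independent given $S^n$. Revealing $E^n$ therefore turns $\rho^{\zeta'}_{v,j}$ into a translate of $\rho^\zeta_{v,j}$, and convexity gives
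\begin{equation}\label{eq:degrade}
\bias(\rho^{\zeta'}_{v,j})\le\E\bigl[\phi_j\,\big|\,V_j^{a-1},S_{\cB_j}\bigr].
\end{equation}
In particular, $\Psi_v$ is nonincreasing. We need a bound in the other direction.

\begin{lem}\label{lem:extra}
For every node $v=(N,a)$ and $0<h\le\alpha/4$,
\[
\Psi_v(-h/8)\le\sqrt{\Psi_v(0)}\;e^{2qNh^2/\alpha}.
\]
\end{lem}

The exponent is quadratic in $h$. This allows enough noise to apply Lemma~\ref{lem:fk} when $\beta>1/3$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
The rate follows from \eqref{eq:rate}. Put
\begin{gather*}
K=n^\beta,\qquad k=\Bigl\lfloor\frac{K}{2000\nu}\Bigr\rfloor,\qquad t=\lceil n^\gamma\rceil,\\
\lambda=n^{-6},\qquad\delta=n^{-10t},\qquad h=\sqrt{\frac{\alpha K\ln2}{48qn}}.
\end{gather*}
Every inequality below holds for $n$ above a bound that does not depend on the frozen rule. In particular $h\le\alpha/4$, and $t\le2k$ because $\gamma<\beta$. We verify the hypotheses of Lemma~\ref{lem:reduce}.

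\emph{Step 1: Anchors.} For $i\in\cF$, Lemma~\ref{lem:theta} gives $\Theta(n,i)\le2^{1-K/2}\le2^{-K/3}$. At the root, $\Theta$ is a positive constant, by part (ii) of regularity. Let $v_i$ be the first node on the path from the root to $i$ with $\Theta(v_i)\le n^{-40}$. It is not the root, so $\Theta(v_i)>n^{-80}$ by Lemma~\ref{lem:theta}. The same lemma gives
\[
2^{-K/3}\ge\Theta(n,i)\ge\Theta(v_i)^{w_i}>2^{-80\nu w_i}.
\]
Hence $w_i>K/(240\nu)\ge8k$. It follows that every set of at most $2k$ coordinates is admissible, and that $\epsilon_0\le n^{-8k}$. By Lemma~\ref{lem:local}, every hybrid $\mu_l$ satisfies the hypothesis of Lemma~\ref{lem:fk} with $\epsilon_1=n^{-6k}$. This also proves (c).

Call a node $v=(N,a)$ \emph{flat} if $\Theta(v)\le2^{-NK/(6n)}$. The leaves in $\cF$ are flat. So are the anchors: $v_i$ has at least $w_i$ blocks, whence $NK/(6n)\le K/(6w_i)<40\nu$. Our choice of $h$ makes $e^{2qNh^2/\alpha}=2^{NK/(24n)}$. For a flat node, Lemmas~\ref{lem:theta} and~\ref{lem:extra} thus give
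\begin{equation}\label{eq:flat}
\Psi_v(-h/8)\le\sqrt q\,\Theta(v)^{1/4}.
\end{equation}

\emph{Step 2: Transfer of expectations.} Let $\kappa=Q(s_0)h/(9q)$. Let $T$ be a channel as in Lemma~\ref{lem:fk}, and let $g$ be a function of its outputs of either form in Lemma~\ref{lem:width}, with $c_0$ independent of $n$. Since $(2n)^k\sqrt{\epsilon_1}\le e^{-k}$, the two lemmas give, for every $l$,
\begin{equation}\label{eq:transfer}
|\E_{\mu_l}g-\E_Pg|\le2\delta+4n\sqrt L\,e^{-\kappa k/2}\le3\delta.
\end{equation}
For the last inequality, both $\log L$ and $\log(1/\delta)$ are $O(n^\gamma\nu^2)$, while $\kappa k$ is of order $n^{(3\beta-1)/2}/\nu$.

\emph{Step 3: Frozen indices.} Use the coupling above with $\zeta=-h/8$ and $\zeta'=0$, so that $\eta=h/(8+h)\ge h/9$. Let $T$ be the resulting channel from $\hat X$ to $(S,X')$. For all $x$ and $x'$,
\[
T(s_0,x'|x)\ge\frac{Q(s_0)\pi^{-h/8}(x')\,\eta/q}{p(x)}\ge\kappa\,\pi^{-h/8}(x').
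\]
So $T$ satisfies the hypothesis of Lemma~\ref{lem:fk}.

Let $v=(N,a)$ be flat, let $l=(a-1)n/N$, and let $\cJ$ be a set of blocks of $v$. Put $g=\prod_{j\in\cJ}\phi_j$. This is the first function in Lemma~\ref{lem:width} for the distribution $P^{-h/8}$. Under $P$, the blocks are independent given $U^l$, by \eqref{eq:rows}. Thus \eqref{eq:degrade} yields
\[
\prod_{j\in\cJ}\psi_{v,j}\le\E_P[g\,|\,U^l].
\]
We average this over $U^l\sim\mu$, and the right side becomes $\E_{\mu_l}g$. Also $\E_Pg=\Psi_v(-h/8)^{|\cJ|}$. From \eqref{eq:flat} and \eqref{eq:transfer} we obtain
\begin{equation}\label{eq:moment}
\E_\mu\prod_{j\in\cJ}\psi_{v,j}\le\bigl(\sqrt q\,\Theta(v)^{1/4}\bigr)^{|\cJ|}+3\delta.
\end{equation}

At a leaf $i\in\cF$, this gives $\E_\mu\psi_i\le\sqrt q\,2^{-K/12}+3\delta$. If $\cG_i$ fails, then $\prod_{j\in\cJ}\psi_{v_i,j}>\lambda^t$ for some set $\cJ$ of $t$ blocks. There are at most $n^t$ such sets. Markov's inequality and \eqref{eq:moment} give
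\[
\mu(\cG_i^c)\le n^t\lambda^{-t}(q^{t/2}+3)n^{-10t}\le n^{-t}.
\]
This proves (a).

\emph{Step 4: Computed indices.} Let $i\in\cD$. Under $\mu_{i-1}$, the law of $U_i$ given $U^{i-1}$ is the same as under $P$. So $\E_\mu e_i$ is the least error probability, under $\mu_{i-1}$, of any randomized estimate of $U_i$ from $U^{i-1}$. We exhibit one such estimate.

Generate $E^n$ with i.i.d.\ entries, each uniform with probability $h$ and zero otherwise, independently of $U^n$. Put $O^n=\hat X^n+E^n$ and $\tilde U^n=O^nG_n$. The estimator knows $E^n$, and hence $\tilde U^{i-1}$. It draws a symbol from $P(\cdot|\tilde U^{i-1})$ and subtracts $(E^nG_n)_i$. This is well defined because $p\ge\alpha$. Its error probability is $\E_{\mu_{i-1}}g(O^n)$, where
\[
g(O^n)=1-P(\tilde U_i|\tilde U^{i-1}).
\]
This is the second function in Lemma~\ref{lem:width}, for a constant source and the pmf $p$. The channel from $\hat X$ to $O$ is bounded below by $h\omega\ge\kappa\omega$, so \eqref{eq:transfer} applies.

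Without noise, and with $\sigma=P(\cdot|U^{i-1})$,
\begin{equation}\label{eq:bhat}
\E_Pg(\hat X^n)=\E_P\sum_{x\ne x'}\sigma(x)\sigma(x')\le qZ(U_i|U^{i-1}),
\end{equation}
which is at most $q2^{-K}$. Under $P$, the $O_j$ are i.i.d.\ with pmf $p_h=(1-h)p+h\omega$, and $\sum_xp_h(x)^2/p(x)\le1+h^2/\alpha$. Since $0\le g\le1$, Cauchy--Schwarz gives
\[
\E_Pg(O^n)\le\bigl(q2^{-K}e^{nh^2/\alpha}\bigr)^{1/2}\le\sqrt q\,2^{-K/4}.
\]
Hence $\E_\mu e_i\le\sqrt q\,2^{-K/4}+3\delta$. This proves (b), and Lemma~\ref{lem:reduce} completes the proof.
\end{IEEEproof}

If the index sets may be changed, Lemmas~\ref{lem:fk}--\ref{lem:extra} are not needed. Let $m$ be the largest power of two not exceeding $\nu$, and let $N=n/m$. Let $\cF_N,\cD_N$ be the sets \eqref{eq:sets} at length $N$, and define
\begin{equation}\label{eq:trim}
\begin{aligned}
\cF'&=\{(a-1)m+b: a\in\cF_N,\ 1\le b<m\},\\
\cD'&=\{(a-1)m+b: a\in\cD_N,\ 1\le b\le m\}.
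\end{aligned}
\end{equation}
The transmitted symbols $u_{am}$, $a\in\cF_N$, act as a random frozen vector that all $m$ blocks reuse, much as in \cite{CBK18}.

\begin{prop}\label{prop:trim}
Let $q$ be prime. Fix any target distribution and $0<\gamma<\beta<1/2$. There is an $n_0$ such that, for every $n=2^\nu\ge n_0$ and every frozen rule, the scheme \eqref{eq:enc}--\eqref{eq:dec} with the sets \eqref{eq:trim} satisfies \eqref{eq:goal}. Its rate tends to $R^*$.
\end{prop}
\begin{IEEEproof}
The rate is within $1/m$ of the rate at length $N$, so it tends to $R^*$. Give the index $(a-1)m+b\in\cF'$ the anchor $v=(N,a)$. Since $b<m$, its path has a minus edge, and so $w_i\ge2$. Take $t=1$ and $\lambda=2^{-N^\beta/4}$. Then $\Theta(v)\le2\lambda^2$, $\epsilon_0\le4q^4n^2\lambda$, and each block of length $N$ is admissible. By Lemma~\ref{lem:local}, under every hybrid the law of $(S_{\cB_j},\hat X_{\cB_j})$ is within $n\epsilon_0$ of its law under $P$.

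By Lemma~\ref{lem:theta} and Markov's inequality, each of the events $\psi_{v,j}>\lambda$ and $\bias(\rho_{v,j})>\lambda$ then has probability at most $2q\lambda+n\epsilon_0$ under every hybrid. This gives $\mu(\cG_i^c)\le m(2q\lambda+n\epsilon_0)$. Applying Lemma~\ref{lem:robust} to the pmfs $\rho_{v,j}$, we also get
\[
\E_\mu\psi_i=\E_{\mu_{i-1}}\bias(\rho_i)\le\epsilon_0+m(2q\lambda+n\epsilon_0).
\]
For $i=(a-1)m+b\in\cD'$, estimate each $V_{j,a}$ from $V_j^{a-1}$ and compute $U_i$ by \eqref{eq:rows}. By \eqref{eq:bhat} at length $N$, we get $\E_\mu e_i\le m(q2^{-N^\beta}+n\epsilon_0)$. All these bounds are $O(n^4\lambda)$, which is below $2^{-2n^\gamma}$ for large $n$. Lemma~\ref{lem:reduce} applies.
\end{IEEEproof}

\begin{rem}
By Remark~\ref{rem:dense} and Proposition~\ref{prop:main}, the unmodified scheme with the all-zero frozen vector approaches every point of $\mathcal R^*$. Part (ii) of regularity cannot be dropped from Proposition~\ref{prop:main}. If every $\pi_s$ is uniform, then $\cF=[n]$, and a frozen vector can force the worst reconstruction letter in every position. We do not know whether the proposition holds without part (i), for $\beta\le1/3$, or for all $\gamma<\beta$. It also does not answer the question of \cite{MHU14}, because a channel code freezes the unpolarized indices as well.
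\end{rem}

\begin{rem}
Proposition~\ref{prop:main} also bounds a covering radius. Take $q=2$, a constant source, $0<p(1)<1/2$, $d(x,\hat x)=\hat x$ and $1/3<\beta<1/2$. For a frozen vector $z$, the decoder outputs a word $\hat x^n$ with $(\hat x^nG_n)_{\cF}=z$, of expected weight at most $np(1)+o(1)$. So every coset of the linear polar code $\{x^n:(x^nG_n)_{\cF}=0\}$ contains a word of at most this weight. The code has covering radius at most $np(1)+o(1)$, and its rate tends to $1-H(\hat X)$, which is the sphere-covering bound.
\end{rem}

\begin{thebibliography}{10}

\bibitem{Yam83}
H.~Yamamoto, ``A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~29, no.~6, 1983.

\bibitem{SRP13}
L.~Sankar, S.~R. Rajagopalan, and H.~V. Poor, ``Utility-privacy tradeoffs in databases: An information-theoretic approach,'' \emph{IEEE Trans.\ Inf.\ Forensics Security}, vol.~8, no.~6, 2013.

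\bibitem{MKS15}
F.~Mokhtarinezhad, J.~Kliewer, and O.~Simeone, ``Lossy compression with privacy constraints: Optimality of polar codes,'' arXiv preprint, Apr.\ 2015.

\bibitem{Ari09}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~55, no.~7, 2009.

\bibitem{KU10}
S.~B. Korada and R.~Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, no.~4, 2010.

\bibitem{HY13}
J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~59, no.~12, 2013.

\bibitem{HAP26}
B.~Huleihel, Z.~Aharoni, and H.~H. Permuter, ``Neural polar codes for source coding,'' arXiv:2610.13554, 2026.

\bibitem{EG14}
E.~En~Gad, Y.~Li, J.~Kliewer, M.~Langberg, A.~Jiang, and J.~Bruck, ``Asymmetric error correction and flash-memory rewriting using polar codes,'' arXiv:1410.3542, 2014.

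\bibitem{CBK18}
R.~A. Chou, M.~R. Bloch, and J.~Kliewer, ``Empirical and strong coordination via soft covering with polar codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~64, no.~7, 2018; arXiv:1608.08474.

\bibitem{Wang21}
H.-P. Wang, ``Complexity and second moment of the mathematical theory of communication,'' Ph.D.\ dissertation, Univ.\ of Illinois Urbana-Champaign, 2021; arXiv:2107.06420.

\bibitem{MHU14}
M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``How to achieve the capacity of asymmetric channels,'' arXiv:1406.7373, 2014.

\bibitem{HLV18}
E.~Haramaty, C.~H. Lee, and E.~Viola, ``Bounded independence plus noise fools products,'' \emph{SIAM J.\ Comput.}, vol.~47, no.~2, 2018.

\bibitem{FK18}
M.~A. Forbes and Z.~Kelley, ``Pseudorandom generators for read-once branching programs, in any order,'' in \emph{Proc.\ IEEE FOCS}, 2018; arXiv:1808.06265.

\bibitem{Sas12}
E.~\c{S}a\c{s}o\u{g}lu, ``Polarization and polar codes,'' \emph{Found.\ Trends Commun.\ Inf.\ Theory}, vol.~8, no.~4, 2012.

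\bibitem{MT14}
R.~Mori and T.~Tanaka, ``Source and channel polarization over finite fields and Reed--Solomon matrices,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, no.~5, 2014.

\bibitem{AT09}
E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory}, 2009.

\bibitem{CK81}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. New York: Academic Press, 1981.

\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fk}]
We use the decomposition of Forbes and Kelley \cite{FK18}. Relabel the coordinates in the order in which they are read. Then
\[
g=\mathsf e\,\mathsf M_1(O_1)\cdots\mathsf M_n(O_n)\,\mathsf y,
\]
where $\mathsf e$ is a standard basis row vector, the $\mathsf M_j$ are stochastic $0$--$1$ matrices, and $\mathsf y\in[0,1]^L$. Write $\mathsf M_j=\bar{\mathsf M}_j+\mathsf C_j$ with $\bar{\mathsf M}_j=\E_P\mathsf M_j$. For $\cA\subseteq[j]$, let $\mathsf r_{j,\cA}$ be the row vector obtained from $\mathsf e\,\mathsf M_1\cdots\mathsf M_j$ by using $\mathsf C_l$ for $l\in\cA$ and $\bar{\mathsf M}_l$ elsewhere. It depends only on $O_{\cA}$, and its $\ell_1$ norm is at most $2^{|\cA|}$.

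Expand $g$, and group the terms with at least $k$ centered factors by the position $j$ of the $k$th one. This gives
\[
g=\sum_{|\cA|<k}\mathsf r_{n,\cA}\,\mathsf y+\sum_{j=1}^n\Lambda_j\,\mathsf M_{j+1}\cdots\mathsf M_n\,\mathsf y,
\]
where $\Lambda_j$ is the sum of $\mathsf r_{j,\cA}$ over the sets with $|\cA|=k$ and $\max\cA=j$. The term $\cA=\emptyset$ is the constant $\E_Pg$. The first sum has at most $n^k$ other terms. Each has mean zero under $P$, and so has mean at most $2^k\epsilon_1$ in absolute value under $\mu'$.

Let a tilde denote conditional expectation given $\hat X^n$. Given $\hat X^n$, the vector $\Lambda_j$ is independent of $\mathsf M_{j+1}\cdots\mathsf M_n\mathsf y$, whose entries lie in $[0,1]$. The mean of the $j$th term of the second sum is therefore bounded in absolute value by $(L\,\E_{\mu'}\|\tilde\Lambda_j\|_2^2)^{1/2}$. The squared norm is a sum of at most $n^{2k}$ inner products. Each is bounded by $4^k$ and depends on at most $2k$ coordinates of $\hat X^n$. Hence
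\[
\E_{\mu'}\|\tilde\Lambda_j\|_2^2\le\E_P\|\tilde\Lambda_j\|_2^2+2(2n)^{2k}\epsilon_1.
\]

Write $T=\kappa T_0+(1-\kappa)T_1$, where $T_1$ is a channel. For a function $\varphi$ of one output,
\begin{align*}
\Var_p(T\varphi)&=(1-\kappa)^2\Var_p(T_1\varphi)\\
&\le(1-\kappa)^2\Var_{pT_1}(\varphi)\le(1-\kappa)\Var_{pT}(\varphi).
\end{align*}
So under $P$, conditional expectation has squared operator norm at most $1-\kappa$ on centered functions of one output, and at most $(1-\kappa)^k$ on the tensor product of $k$ such spaces. Under $P$, the vectors $\mathsf r_{j,\cA}$ for distinct $\cA$ are orthogonal, and so are the $\tilde{\mathsf r}_{j,\cA}$. Therefore
\begin{align*}
\E_P\|\tilde\Lambda_j\|_2^2&\le(1-\kappa)^k\sum_{\cA\subseteq[j]}\E_P\|\mathsf r_{j,\cA}\|_2^2\\
&=(1-\kappa)^k\,\E_P\|\mathsf e\,\mathsf M_1\cdots\mathsf M_j\|_2^2=(1-\kappa)^k.
\end{align*}
The total error is at most $(2n)^k\epsilon_1+n\sqrt L\,(e^{-\kappa k/2}+(2n)^k\sqrt{2\epsilon_1})$, which implies the claim.
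\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:width}]
Center each posterior at the true value of its symbol. An input pair $(s,\hat x)$ then supplies the vector $\ell(y)=\pi_s(\hat x+y)$. Up to normalization, \eqref{eq:rec} becomes
\[
\ell^-(y)=\sum_x\ell_1(y-x)\ell_2(x),\qquad\ell^+(y)=\ell_1(-y)\ell_2(y).
\]
The values of earlier symbols no longer appear. So $\rho_{v,j}(V_{j,a}+\cdot)$ is the normalized output of a binary formula that reads each coordinate of $\cB_j$ once. Every vector in the formula is positive at $y=0$, and its nonzero entries lie in $[c_0^n,1]$.

Put $\theta=\delta/(3n^2)$. At every vertex, round each nonzero entry down to an integer power of $e^{-\theta}$. The formula uses only sums and products of nonnegative numbers. By induction, a rounded entry at height $r$ lies between $e^{-(2^{r+1}-1)\theta}$ times the exact entry and the exact entry. Each entry thus takes $O(n/\theta)$ values, and the normalized output is within $2n\theta$ of the exact one in total variation.

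The factors in the lemma are $\bias(\sigma)$ and $1-\sigma(0)$, where $\sigma$ is this output. Both are $1$-Lipschitz in total variation. Evaluate the blocks of $\cJ$ one after another, each in depth-first order, and keep the running product rounded down to a multiple of $\theta$. The error is at most $n(2n+1)\theta\le\delta$. The state consists of this product and at most $\nu+1$ vectors, so $\log L=O(\nu\log(n/\delta))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:extra}]
We work in one block and drop its index. For each value of $(S^N,V^{a-1})$, let $\mathcal C$ be the set of symbols to which $\rho_v^{-h/8}$ gives probability above $1/q$, taking $\mathcal C=\emptyset$ at values of probability zero. Define
\[
g=\mathbf 1\{V_a\in\mathcal C\}-|\mathcal C|/q,\qquad
\Phi(\zeta)=\sum_{s^N,\hat x^N}g\,\prod_{l=1}^NP^\zeta(s_l,\hat x_l).
\]
Then $|g|\le1$, and $\Phi$ is a polynomial in $\zeta$. For real $\zeta\in[-\alpha/2,1]$ we have $\Phi(\zeta)=\E_{P^\zeta}[\rho_v^\zeta(\mathcal C)-\omega(\mathcal C)]$. Hence $|\Phi(\zeta)|\le\Psi_v(\zeta)$, with equality at $\zeta=-h/8$. Since $\Psi_v$ is nonincreasing,
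\[
|\Phi(\zeta)|\le\Psi_v(0)\qquad\text{for }0\le\zeta\le h.
\]

Now let $\zeta$ be complex with $|\zeta|\le2h$. Each entry of $\pi^\zeta$ has real part at least $\alpha/2$ and imaginary part at most $2h$ in absolute value. Its modulus thus exceeds its real part by at most $4h^2/\alpha$. The real parts sum to one, so
\[
|\Phi(\zeta)|\le(1+4qh^2/\alpha)^N\le e^{4qNh^2/\alpha}.
\]

Consider $y\mapsto\Phi\bigl(h(2+y+y^{-1})/4\bigr)$ on the annulus $1\le|y|\le4$. The argument of $\Phi$ lies in $[0,h]$ on the inner circle and has modulus less than $2h$ on the outer circle. It equals $-h/8$ at $y=-2$. By Hadamard's three-circles theorem, the maximum modulus on $|y|=2$ is at most the geometric mean of the maxima on $|y|=1$ and $|y|=4$. This is the stated bound.
\end{IEEEproof}

\end{document}
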